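# On the Critical Width of Generalized Barron Regularization with Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tikhonov regularization in a generalized Barron space $B_\sigma^\varphi$ is a convex problem, but it is solved by training a shallow network of finite width, which is not. General guarantees against spurious valleys ask for about as many neurons as samples. We show that, for noisy data, the required width is controlled by the metric entropy of the space. Suppose that $\sigma$ is $C^1$ and piecewise analytic, that $\varphi$ is analytic and outgrows $\sigma$ by a linear factor, and that the $D$ measurements are independent with bounded densities. Let the width exceed a threshold given by the entropy of the unit ball at a polynomially small scale. Then, with high probability, every nonempty sublevel set of the regularized least-squares loss is path-connected and contains an exact minimizer of the infinite-width problem. For the squared penalty, the level must lie at least $1/D$ below the loss of the zero network. We also prove a converse at a coarser scale. On a uniform grid in fixed dimension $d$, with $\varphi=\exp$ and with the noise level and regularization parameter negative powers of $D$, the worst-case critical width has exact order $(\log D)^d$ for the sine activation and $(\log D)^{2d}$ for tanh. Without noise it can be at least $D/(d+2)$.

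## 1. Introduction

Barron-type spaces [1, 4] describe the functions that are well approximated by shallow neural networks
$$
g=\sum_{i=1}^n a_i\sigma_{\theta_i},\qquad \sigma_\theta(x)=\sigma(w\cdot x+b),\qquad \theta=(w,b)\in\mathbb R^{d+1}.
$$
Lu and Zhang [10] recently attached such a space to every pair of an activation function $\sigma$ and a positive, non-decreasing *norm function* $\varphi$ dominating it. On $\Omega=(0,1)^d$, their generalized Barron space $B_\sigma^\varphi$ has the norm
$$
\|g\|_{B_\sigma^\varphi}=\inf\Big\{\int\varphi(\|\theta\|_1)\,d|\rho|(\theta):\ g=\int\sigma_\theta\,d\rho(\theta)\Big\}.
$$
Given measurements $y_j$ at points $x_j\in\overline\Omega$, the associated Tikhonov functional is
$$
J_n(a,\theta)=\frac1D\sum_{j=1}^D|y_j-g(x_j)|^2+\lambda c^q,\qquad c=\sum_{i=1}^n|a_i|\varphi(\|\theta_i\|_1),\qquad q\in\{1,2\}. \tag{1.1}
$$
The case $q=2$ is the functional used in the experiments of [10], and $q=1$ is the usual linear penalty.

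The error bounds of [10] concern global minimizers, whereas (1.1) is minimized by local methods. That paper closes by raising the relation between optimization dynamics and the $\varphi$-weighted norm. We study the basic question behind this: how wide must the network be for the nonconvex problem (1.1) to have a single valley, whose bottom solves the convex problem over all of $B_\sigma^\varphi$?

For non-polynomial activations and general sampling points, the answers known to us are of order $D$. Width $D$ or $D+1$ excludes spurious valleys in several settings, with regularization [6, 15] and without it [14]. Width $D+1$ gives connected sublevel sets [9, 11]. At smaller widths, Freeman and Bruna [5] bound the height of the barriers between valleys, but do not show that they vanish.

Our contributions are as follows.

First, we prove that the number of samples can be replaced by the entropy of the space (Theorem 2.3). Let $H(\varepsilon)$ be the metric entropy of the unit ball of $B_\sigma^\varphi$ on the sample. Under the analyticity and growth conditions of Assumption 2.1, and for independent measurements with bounded densities, a width of order
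$$
1+H(\varepsilon)/\log(1/\varepsilon)
$$
suffices with high probability. For fixed $d$, the scale $\varepsilon$ is polynomially small in $D$, $1/\lambda$, the inverse noise level and the size of the data. The sampling points are arbitrary. When $q=2$, we consider levels at least $1/D$ below the loss of the zero network. At such widths and levels, gradient flow reaches an exact infinite-width minimizer after finitely many relocations of a single neuron.

Second, we prove a converse of the same form at a coarser scale (Theorem 4.1).

Third, we determine the worst-case critical width in three cases (Theorem 4.3). Here the samples form a uniform grid, $d$ is fixed, and $\lambda$ and the noise level are negative powers of $D$.

| $\sigma$ | $\varphi(t)$ | critical width |
|---|---|---|
| $\sin$ | $\exp((1+t)^\kappa)$, $0<\kappa\le1$ | $\asymp(\log D)^{d/\kappa}$ |
| $\tanh$ | $\exp((1+t)^\kappa)$, $0<\kappa\le1$ | $\asymp(\log D)^{d(1+\kappa)/\kappa}$ |
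| $\sin$ | polynomial of degree $s$, with $q=1$ | $\lambda^{-2d/(d+2s)}$ up to logarithms, if this is at most $D$ |

Finally, we show that the noise is essential. There are exact data that require width $D/(d+2)$, although width $O((\log D)^d)$ suffices after a random perturbation of size $D^{-100}$ (Proposition 4.4).

The main step is a bound on the rank of all stationary points of (1.1) at once. Its closest precedents concern maximum likelihood for mixtures, where Polyanskiy and Wu [12] found that the estimator has few atoms; see [7] for higher dimensions. Jiang [8] uses a random perturbation to turn approximate low dimensionality into exact sparsity, a principle that we also follow. Those results concern the global solution of a convex problem. Here there may be very many stationary points, and their neurons may be arbitrarily close to linear dependence. We handle them by a multiscale argument and a quantitative Sard lemma in the spirit of Yomdin [16]. The passage from rank to connectivity uses known devices: a spare neuron [6, 13], the polytope of solutions [9], and the restarts of the sliding Frank–Wolfe method [3].

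Section 2 states the main theorem and reduces it to the rank bound, which is proved in Section 3. Section 4 contains the converse and the explicit widths, and Section 5 concludes. The Sard lemma is proved in the appendix.

## 2. The Tikhonov functional and its landscape

### 2.1. Setting and main theorem

All functions are real-valued, and we identify a continuous function with its vector of values at $x_1,\dots,x_D$. We write $u\cdot v$ and $|u|$ for the Euclidean product and norm, and put $\|u\|_D=|u|/\sqrt D$ and $\bar d=d+1$. Let $\mathcal N(F,\varepsilon)$ be the least number of $\|\cdot\|_D$-balls of radius $\varepsilon$ that cover $F$. With $\mathbb B$ the unit ball of $B_\sigma^\varphi$, set
$$
H(\varepsilon)=\log\mathcal N(\mathbb B,\varepsilon).
$$
Unless stated otherwise, $C$ denotes an absolute constant that may change between occurrences.

**Assumption 2.1.** There is $K\ge1$ with the following properties.

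1. The norm function $\varphi$ extends holomorphically to the closed $1/K$-neighborhood of $[0,\infty)$, and $|\varphi(z)|\ge\varphi(t)/K$ whenever $t\ge0$ and $|z-t|\le1/K$.
2. The activation $\sigma$ is $C^1$, and $\mathbb R$ is a union of at most $K$ intervals, on each of which $\sigma$ agrees with a function $\sigma_l$ holomorphic on the strip $|\operatorname{Im}z|\le1/K$. On this strip, $|\sigma_l(z)|\le K\varphi(t)/(1+t)$ whenever $t\ge0$ and $|\operatorname{Re}z|\le t+1$.

For example, let $\varphi$ be $\exp((1+t)^\kappa)$ with $0<\kappa\le1$, or a nonconstant polynomial with nonnegative coefficients and $\varphi(0)>0$. Then the sine, sigmoid and tanh activations qualify. This includes all pairs tested numerically in [10]. Softplus and GELU qualify if $\varphi$ grows at least quadratically, and $\mathrm{ReLU}^k$ with $k\ge2$ qualifies with $\varphi=1+t^{k+1}$.

The assumption gives
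$$
\sup_{x\in\overline\Omega}\frac{|\sigma_\theta(x)|}{\varphi(\|\theta\|_1)}\le\frac K{1+\|\theta\|_1}. \tag{2.1}
$$
Hence the set of *atoms* $\mathcal U=\{\pm\sigma_\theta/\varphi(\|\theta\|_1)\}\cup\{0\}$ is compact in $\mathbb R^D$, and the image of $\mathbb B$ in $\mathbb R^D$ is its convex hull.

A neuron is *active* if $a_i\ne0$ and *idle* otherwise. For active neurons put
$$
c_i=|a_i|\varphi(\|\theta_i\|_1),\qquad u_i=\operatorname{sgn}(a_i)\,\sigma_{\theta_i}/\varphi(\|\theta_i\|_1),
$$
so that $g=\sum c_iu_i$ and $c=\sum c_i$. By compactness of $\mathcal U$, each $J_n$ attains its minimum. By Carathéodory's theorem, some finite network attains
$$
J^*=\inf_{g\in B_\sigma^\varphi}\Big(\|y-g\|_D^2+\lambda\|g\|_{B_\sigma^\varphi}^q\Big).
$$

**Definition 2.2.**

- A network is *optimal* if $J_n=J^*$.
- It is *stationary* if all one-sided directional derivatives of $J_n$ are nonnegative.
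- Its *rank* is the dimension of the span of its active atoms in $\mathbb R^D$.
- A level $E$ is *admissible* if $q=1$, or if $q=2$ and $E\le\|y\|_D^2-1/D$. A network is admissible if its value of $J_n$ is.
- The width $n$ is *benign* if, for every admissible $E\ge J^*$, the set $\{J_n\le E\}$ is path-connected and contains an optimal network.

**Theorem 2.3 (Entropy bound for the critical width).** *There is an absolute constant $A$ with the following property. Let Assumption 2.1 hold, and fix $0<\lambda\le1$ and $x_1,\dots,x_D\in\overline\Omega$. Let $y_1,\dots,y_D$ be independent, with densities bounded by $1/\delta$. Choose*
$$
M\ge\max\{3,D,\bar d,K,1/\lambda,1/\delta\},\qquad \varepsilon=M^{-A\bar d},\qquad m=\Big\lceil4+\frac{4H(\varepsilon)}{\log(1/\varepsilon)}\Big\rceil .
$$
*With probability at least $1-1/M-\mathbb P(\|y\|_D>M)$, the following statements hold.*

1. *Every admissible stationary network, of any width, has rank less than $m$.*
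2. *Every width $n\ge m$ is benign.*
3. *For $n\ge m$ and any admissible initial network, subgradient flow with finitely many restarts reaches an optimal network.*

A restart, defined in Section 2.3, frees one neuron and relocates it without changing $J_n$. We claim no bound on the number of restarts or on the running time.

### 2.2. First-order conditions

For any network put
$$
r=y-g,\qquad \tau=\tfrac12q\lambda Dc^{q-1}.
$$

**Lemma 2.4.** *Let Assumption 2.1 hold, and let $M$ be as in Theorem 2.3.*

*(a) A stationary network has $J_n\le\|y\|_D^2$. Each of its active atoms satisfies*
$$
r\cdot u_i=\tau,\qquad r\cdot\partial_ku_i=0 \tag{2.2}
$$
*for every nonzero coordinate $k$ of $\theta_i$. In particular, $r\cdot g=\tau c$.*

*(b) A network with $r\cdot g=\tau c$ is optimal if*
$$
|r\cdot\sigma_\theta|\le\tau\varphi(\|\theta\|_1)\qquad\text{for all }\theta. \tag{2.3}
$$
*A network with an idle neuron at a point violating (2.3) is not stationary.*

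*(c) Suppose $\|y\|_D\le M$. Every admissible network has $\tau\ge M^{-4}$. If it is also stationary, then $c\le M^3$, $|r|/\tau\le M^6$, and its active neurons have $\|\theta_i\|_1\le M^7$.*

*(d) A stationary network with $\tau>0$ can be joined, with $g$ and $c$ constant, to a network whose active atoms are linearly independent. We call this pruning.*

*Proof.* (a) The functional is convex in $a$, so a stationary value is at most the value at $a=0$. Differentiating in the variables $(c_i,\theta_i)$ gives (2.2).

(b) By (2.3), $r\cdot\tilde g\le\tau\|\tilde g\|_{B_\sigma^\varphi}$ for all $\tilde g\in B_\sigma^\varphi$. Convexity gives
$$
\|y-\tilde g\|_D^2+\lambda\|\tilde g\|_{B_\sigma^\varphi}^q\ \ge\ J_n-\frac2D\,r\cdot(\tilde g-g)+\frac{2\tau}D\big(\|\tilde g\|_{B_\sigma^\varphi}-c\big)\ \ge\ J_n .
$$
If an idle neuron violates (2.3), one of the two directions of its outer weight has negative derivative.

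(c) For $q=1$ we have $\tau=\lambda D/2$. For $q=2$, admissibility and (2.1) give $1/D\le2\|y\|_D\|g\|_D\le2M^2c$, so $\tau=\lambda Dc\ge M^{-4}$. At a stationary network, (a) gives $\lambda c^q\le M^2$ and $\|r\|_D\le M$. Then (2.1) and (2.2) give $\tau\le M^3/(1+\|\theta_i\|_1)$.

(d) If $\sum\gamma_iu_i=0$ is a nontrivial relation, then $\sum\gamma_i=0$ by (2.2). Move $(c_i)$ in the direction $(\gamma_i)$ until a coefficient vanishes, and repeat. ∎

### 2.3. From the rank bound to the landscape

Consider an admissible stationary network that has rank less than $n$ and is not optimal. A *restart* prunes it and then moves one idle neuron to any point violating (2.3).

**Proposition 2.5.** *If $\|y\|_D\le M$, statement 1 of Theorem 2.3 implies statements 2 and 3.*

*Proof.* We use the following result from [2, Section 4]. Let $J$ be subanalytic, bounded below and lower-$C^2$, that is, locally convex after adding a quadratic. Then $\dot X\in-\partial J(X)$ has a global solution from each initial point, $\frac d{dt}J(X)=-|\dot X|^2$ almost everywhere, and bounded solutions converge to stationary points. This applies to $J_n$, which is semianalytic and locally a maximum of finitely many $C^{1,1}$ functions.

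*Step 1: admissible trajectories are bounded.* Along the flow, $r$ and $a$ are bounded and $\tau\ge M^{-4}$. Where $a_i\ne0$,
$$
\frac d{dt}|a_i|=\frac2D\varphi(\|\theta_i\|_1)\,(r\cdot u_i-\tau).
$$
By (2.1), there is a ball outside which this is at most a negative constant. Thus a neuron remains active outside that ball only for a bounded time during each excursion. Since $\int|\dot X|^2<\infty$, it travels a bounded distance in that time. If it becomes idle there, it stays idle, and then $\dot\theta_i=0$. Hence the trajectory is bounded and converges.

*Step 2: there are finitely many admissible stationary values.* Suppose there is a sequence of distinct ones. By Lemma 2.4(c), we may assume that the active parameters converge. We may also fix the set of active neurons, the signs of their parameters, and the pieces $\sigma_l$ used at each sample. The nonzero active parameters are then critical points of one function that is analytic near their limit. By the Łojasiewicz gradient inequality, the critical values are eventually equal, a contradiction.

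*Step 3: termination.* Let $n\ge m$. The limit of the flow has rank less than $n$, so it is optimal or can be restarted. By Lemma 2.4(b), the restarted network is not stationary, and the next limit has a strictly smaller value. Step 2 now proves statement 3. It also gives a path, with $J_n$ non-increasing, from every admissible network to an optimal one.

*Step 4: the optimal set.* Suppose $J^*$ is admissible, since otherwise there is nothing to prove. Pruning a finite optimal network gives one with fewer than $m$ active neurons. It remains to connect any two optimal networks of width $n$, and we may assume that both are pruned.

Their average is a network of width $2n$. By convexity it is optimal, and by strict convexity of the fidelity term the two networks have the same $g$. They then have the same $c$, $r$ and $\tau$. Since the average is stationary, all their active atoms $u_1,\dots,u_N$ together span at most $m-1$ dimensions. By (2.2), every point of
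$$
\Big\{\gamma\in[0,\infty)^N:\ \sum\gamma_iu_i=g\Big\}
$$
satisfies $\sum\gamma_i=c$. This set is therefore a polytope of optimal networks, and our two networks are vertices of it.

The vertices of a polytope are connected by edges. Each edge involves at most $m\le n$ nonzero coordinates, so it can be traversed after idle neurons have been placed at the entering atoms. We arrive at the second network, up to the order of its neurons and the positions of the idle ones. An active neuron can be transferred to an idle slot at constant $J_n$, by copying its position and shifting its outer weight linearly. There is an idle slot, so such transfers produce any order. ∎

## 3. The rank of stationary networks

By (2.2), a stationary network of rank $m$ yields a hyperplane that is tangent to the set of atoms at $m$ independent points. This should impose $m-1$ conditions on $r$. If $g$ varies in essentially fewer than $m$ directions, random data should not allow $r=y-g$ to satisfy them. We now make this precise.

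### 3.1. A quantitative Sard lemma

**Lemma 3.1.** *Let $\Phi(t,z)\in\mathbb R^m$ be affine in $t\in\mathbb R^m$, with $z\in[-1,1]^\ell$ and $\ell\geq1$. Suppose that its coefficients extend holomorphically to the polydisc of radius $3$ in $\mathbb C^\ell$, where they are bounded by $P\ge3$. For $\beta,\rho\in(0,1]$, let $Z$ be the set of $t\in[-P,P]^m$ such that, for some $z\in[-1,1]^\ell$,*

- *$\Phi(t,z)=0$ and $|\det\Phi_t|\ge\rho$;*
- *every $m\times m$ minor of $\Phi_z$ has modulus at most $\beta|\det\Phi_t|$.*

*Then, with $N=m+\ell$,*
$$
\operatorname{vol}(Z)\le\beta\Big(N\log\frac P{\beta\rho}\Big)^{CN}.
$$

The proof is in Appendix A. What matters is that the dependence on $\rho$ is logarithmic and the dependence on $N$ is explicit.

### 3.2. Simultaneous tangencies

Let $M\ge\max\{3,D,\bar d\}$. A *chart* is a map $u:[-1,1]^{\bar d}\to\mathbb R^D$ that extends holomorphically to the polydisc of radius $3$, with $|u|\le M$ there. By Cauchy's estimate, $|\partial_ku|\le M$ on the cube.

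Fix at most $M^{\bar d}$ charts. For $p\in\mathbb R^D$ and $\alpha\ge0$, let $T_\alpha(p)$ be the compact set of all vectors $u(z)$, taken from these charts, such that
$$
|p\cdot u(z)-1|\le\alpha,\qquad |p\cdot\partial_ku(z)|\le\alpha\quad(1\le k\le\bar d).
$$
Fix also $\tau_0,\tau_1\in[0,M]$, a set $G\subset\mathbb R^D$ and an integer $m\ge4$. We call $y\in[-M,M]^D$ *exceptional* if
$$
y=g+(\tau_0+\tau_1c)p,\qquad g=\sum c_iu_i\in G,\qquad c=\sum c_i\le M, \tag{3.1}
$$
where $|p|\le M$, $c_i\ge0$, $u_i\in T_0(p)$, and $T_0(p)$ spans at least $m$ dimensions.

**Theorem 3.2.** *There is an absolute constant $A_0\geq4$ with the following property. Put $\epsilon=M^{-A_0\bar d}$, and suppose that $G$ is covered by $N_G$ balls of $\ell^1$-radius $\epsilon$. If $y$ has independent coordinates with densities bounded by $M$, then the exceptional set lies in an event of probability at most $N_G\,\epsilon^{m/2}+e^{-M}$.*

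*Proof.* We may assume $m\le D$. The constants $C$ below do not depend on $A_0$.

Let $\omega(p,\alpha)$ be the largest value of the least singular value of an $m\times D$ matrix with rows in $T_\alpha(p)$, or zero if this set is empty. It is non-decreasing in $\alpha$. Put
$$
\rho_0=\exp(-A_0M^3)\le\epsilon,\qquad \rho_{l+1}=\rho_l^3 .
$$
The *index* of $p$ is the least $l\ge0$ with $\omega(p,\rho_l^3)\ge\rho_l$. In (3.1) we have $\omega(p,0)>0$, so the index is finite. For index zero we discretize $g$ and estimate a volume in $p$. For positive index we do the reverse.

*Step 1: index zero.* Choose a matrix $U$ with rows $u_i(z_i)\in T_{\rho_0^3}(p)$, $1\le i\le m$, and least singular value at least $\rho_0$. Put $\tau=\tau_0+\tau_1c\le M^3$.

Let $g_0$ be the center of a covering ball that contains $g$, so that $|g_0|\le M^2+1$. Consider the vectors that have the same inner products as $g-g_0$ with all $u_i(z_i)$ and $\partial_ku_i(z_i)$. Among those of least $\ell^1$-norm, one has at most $m(\bar d+1)$ nonzero entries. Write it as $\epsilon e$, where $\|e\|_1\le1$.

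Choose a set $I$ of $m$ columns that maximizes $|\det U_I|$. By Cramer's rule, the entries of $W=U_I^{-1}U$ have modulus at most one. Together with the Cauchy–Binet formula, this gives
$$
|\det U_I|\ge(\rho_0/M)^m,\qquad \|W\|\le M,\qquad \|U_I^{-1}\|\le M/\rho_0 .
$$

There are at most $N_GM^{C\bar dm}$ choices of $g_0$, the $m$ charts, the set $I$ and the support of $e$. Fix one choice, and fix the coordinates of $y$ outside $I$. With $t=y_I$, define
$$
\Phi(t;z,e,v,\bar\tau)=U(z)(y-g_0-\epsilon e)-M^3\bar\tau\,(\mathbf 1+\rho_0^3v).
$$
At the point under consideration, $\Phi$ vanishes with $\bar\tau=\tau/M^3$ and with $v\in[-1,1]^m$ defined by $Up=\mathbf 1+\rho_0^3v$. There $\Phi_t=U_I$. After multiplication by $U_I^{-1}$, the other columns of the Jacobian satisfy the following bounds.

- The columns for $z$ and $v$ have norm at most $(M/\rho_0)\tau\rho_0^3\le M^4\epsilon$. For $z$ we use $\partial_ku_i\cdot(y-g_0-\epsilon e)=\tau\,p\cdot\partial_ku_i$.
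- The columns for $e$ are columns of $-\epsilon W$, and have norm at most $M\epsilon$.
- The single column for $\bar\tau$ is $-M^3Wp$, and has norm at most $M^5$.

By Hadamard's inequality, Lemma 3.1 applies with $\beta=M^{5m}\epsilon^{m-1}$, $P=M^C$ and $N\le6m\bar d$. It confines $y_I$ to a set of volume at most $\epsilon^{m-1}(A_0M)^{C\bar dm}$.

The conditional density of $y_I$ is at most $M^m$. By Fubini's theorem and a union bound, index zero contributes probability at most
$$
N_G\,\epsilon^{m-1}(A_0M)^{C\bar dm}\le N_G\,\epsilon^{m/2}.
$$
The last inequality holds for large $A_0$, because $m/2-1\ge m/4$.

*Step 2: positive index, the volume near one $p$.* Fix $l\ge1$, and put $\rho=\rho_l$, $\alpha=\rho^2$ and $h=\alpha/M^2$. Every $p$ of index $l$ satisfies
$$
\omega(p,\rho^3)\ge\rho,\qquad \omega(p,\rho)<\rho^{1/3}. \tag{3.2}
$$
Among the vectors of index $l$ with $|p|\le M$, choose a maximal set $\mathcal P$ that is $h$-separated in the maximum norm.

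For $p_0\in\mathcal P$, let $\mathcal A$ consist of $T_\alpha(p_0)$ and the scaled coordinate vectors $\alpha\mathbf e_1,\dots,\alpha\mathbf e_D$. Choose $b_1,\dots,b_D\in\mathcal A$ maximizing
$$
V(p_0)=|\det(b_1,\dots,b_D)|\in[\alpha^D,M^D].
$$
By Cramer's rule, $\mathcal A$ lies in the parallelepiped $\Pi=\{\sum\mu_jb_j:|\mu_j|\le1\}$. In particular, $\Pi$ contains the Euclidean ball of radius $\alpha/M$.

Suppose that (3.1) holds with $\|p-p_0\|_\infty\le h$. Then $T_0(p)\subset T_\alpha(p_0)$, so $g\in M\Pi$. Moreover $c=p\cdot g$. With $S=\mathrm{Id}+\tau_1p_0p_0^{\mathsf T}$, it follows that
$$
|y-\tau_0p_0-Sg|\le M^4\alpha .
$$
Since $\|S^{-1}\|\le1$, we obtain $y\in\tau_0p_0+S(M^6\Pi)$. As $\det S\le M^4$, these $y$ lie in a set of volume at most
$$
M^{CD}V(p_0). \tag{3.3}
$$

*Step 3: positive index, counting the points $p_0$.* Take $m$ vectors of $T_\rho(p_0)$ with maximal $m$-dimensional volume. By (3.2), this volume is positive, and one of the vectors is within $\sqrt m\,\rho^{1/3}$ of the span $Y$ of the others. By maximality, so is every vector of $T_\rho(p_0)$.

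Again by (3.2), there are $m$ vectors $u_i(z_i)\in T_{\rho^3}(p_0)$ with least singular value at least $\rho$. Their span contains a unit vector orthogonal to $Y$, which we write as
$$
\nu=\rho^{-1}\sum_{i=1}^m\gamma_iu_i(z_i),\qquad |\gamma|\le1 .
$$
Then $|\nu\cdot b_j|\le M\rho^{1/3}$ for all $j$. Expand $\nu=\sum\mu_jb_j$ and take the inner product with $\nu$. This shows that some $|\mu_j|$, say the last, is at least $M^{-2}\rho^{-1/3}$. Therefore
$$
|\det(b_1,\dots,b_{D-1},\nu)|\ge M^{-2}\rho^{-1/3}V(p_0)\ge\alpha^D. \tag{3.4}
$$

Let $t$ lie in the cube of side $h$ centered at $p_0$. We form $D$ equations in $t$, with the abbreviation $\pi=t-\alpha e$:
$$
\begin{aligned}
\pi\cdot u(z_j')-1-\alpha v_j&=0&&\text{if } j<D \text{ and } b_j=u(z_j'),\\
\alpha\pi_k-M\alpha v_j&=0&&\text{if } j<D\text{ and } b_j=\alpha\mathbf e_k,\\
\rho^{-1}\sum_i\gamma_i\big(\pi\cdot u_i(z_i)-1\big)-M\alpha v_D&=0 .
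\end{aligned}
$$
Regard $z,z',\gamma,e,v$ as parameters in the unit cube. The system has a solution with $\pi=p_0$. At this solution, the derivative in $t$ has rows $b_1,\dots,b_{D-1},\nu$, and every derivative in a parameter is at most $M\alpha$ in modulus. The corresponding minors are thus at most $(M^2\alpha)^D$.

Restrict to those $p_0$ with $V(p_0)\in[V,2V]$, where $V\ge\alpha^D$. By (3.4), Lemma 3.1 applies with
$$
\beta=M^{2D+2}\alpha^D\rho^{1/3}/V\le1,\qquad P=M^C/\rho,\qquad N\le CM^2 .
$$
There are at most $M^{CM^2}$ possible systems. The cubes have disjoint interiors and volume $h^D$, and $M\le\log(1/\rho)$. Hence the number of these $p_0$ is at most
$$
\rho^{1/3}V^{-1}\big(\log(1/\rho)\big)^{CM^2}.
$$

Multiply this by (3.3) and by the density bound $M^D$, and sum over the at most $CM\log(1/\rho)$ dyadic values of $V$. Index $l$ then contributes probability at most
$$
\rho^{1/3}\big(\log(1/\rho)\big)^{CM^2}\le\rho^{1/6}.
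$$
The last inequality holds for large $A_0$, because $M^2\le(\log(1/\rho)/A_0)^{2/3}$. Finally, $\sum_{l\ge1}\rho_l^{1/6}\le e^{-M}$. ∎

### 3.3. Proof of Theorem 2.3

We first cover the atoms by charts. The breakpoints of $\sigma$ and the samples determine at most $KD$ hyperplanes in $\theta$-space, and hence at most $(KD+1)^{\bar d}$ cells. On the closure of each cell, $\sigma_\theta(x_j)$ and its first derivatives are given by one piece $\sigma_{l_j}$, since $\sigma$ is $C^1$.

Put $h=1/(3K\bar d)$. Choose a cell, a sign vector $\mathbf s\in\{-1,0,1\}^{\bar d}$, and a point $\theta^0\in h\mathbb Z^{\bar d}$ with $\mathbf s\cdot\theta^0=\|\theta^0\|_1\le M^7$. Define
$$
\theta(z)=\theta^0+h(s_kz_k)_k,\qquad u(z)_j=\pm\frac{\sigma_{l_j}\big(\theta(z)\cdot(x_j,1)\big)}{\varphi(\mathbf s\cdot\theta(z))}. \tag{3.5}
$$
There are at most $M^{C\bar d}$ such maps. By Assumption 2.1, their entries are holomorphic and bounded by $K^2$ on the polydisc of radius $3$.

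Consider an admissible stationary network with $\|y\|_D\le M$, and put $p=r/\tau$. For each active neuron take $\mathbf s=\operatorname{sgn}\theta_i$, and obtain $\theta^0$ by rounding $\theta_i$ toward zero. Its atom lies on the resulting chart. That chart does not depend on $z_k$ when $s_k=0$, so (2.2) shows that the atom belongs to $T_0(p)$.

Thus the identities in (3.1) hold, with $(\tau_0,\tau_1)=(\lambda D/2,0)$ for $q=1$ and $(0,\lambda D)$ for $q=2$. By Lemma 2.4(c), all the size conditions of Theorem 3.2 hold with $M$ replaced by $M^{C_1}$, for an absolute $C_1\ge1$.

Set $A=C_1A_0+4$. The radius $\epsilon=M^{-C_1A_0\bar d}$ satisfies $M^4\varepsilon\le\epsilon\le\varepsilon^{1/2}$. Also $\|v\|_1\le M\|v\|_D$ on $\mathbb R^D$. Hence, for every fixed $G\subset\mathbb R^D$ and every $m\ge4$,
$$
\mathbb P\left(\begin{array}{c}\|y\|_D\le M,\text{ and some admissible stationary}\\ \text{network with } g\in G\text{ has rank at least } m\end{array}\right)\le\mathcal N(G,M^3\varepsilon)\,\varepsilon^{m/4}+e^{-M}. \tag{3.6}
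$$
By Lemma 2.4(c), we may take $G=M^3\mathbb B$. For the stated $m$, the right-hand side is at most $\varepsilon+e^{-M}\le1/M$. This proves statement 1, and Proposition 2.5 gives the rest. ∎

## 4. Sharpness and explicit widths

### 4.1. A converse bound

**Theorem 4.1 (Entropy lower bound).** *Let Assumption 2.1 hold, and let $M\ge\max\{3,D,\bar d,K,1/\lambda\}$, $1\le n\le M$ and $1/M\le\eta\le1$. Suppose that $F\subset B_0\mathbb B$ satisfies*
$$
\log\mathcal N(F,2\eta)>Cn\bar d\log M
$$
*for a suitable absolute constant $C$. Then there is $f\in F$ such that, whenever*
$$
2\|y-f\|_D+\sqrt{\lambda B_0^q}\le\eta,
$$
*no network of width at most $n$ is optimal. If $\sigma$ is odd, the minimizers of $J_{n'}$ then form a disconnected set for every $1\le n'\le n$.*

*Proof.* Comparison with $f$ shows that an optimal network satisfies
$$
\|y-g\|_D^2+\lambda c^q\le\|y-f\|_D^2+\lambda B_0^q .
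$$
Hence $c\le M$ and $\|g-f\|_D\le\eta$.

By (2.1) and (3.5), the set $\mathcal U$ has an $M^{-4}$-net with at most $M^{C\bar d}$ elements. Round the coefficients $c_i$ to multiples of $M^{-4}$. This gives an $\eta$-net, of size at most $M^{Cn\bar d}$, for the networks of width $n$ with $c\le M$. By hypothesis, some $f\in F$ is farther than $\eta$ from all these networks. This proves the first claim.

If a minimizer of $J_{n'}$ had an idle neuron, we could move that neuron anywhere and retain a minimizer. By Lemma 2.4(b), the minimizer would be optimal. Therefore $a_1\ne0$ on the set of minimizers. For odd $\sigma$, this nonempty set is invariant under $(a_1,\theta_1)\mapsto(-a_1,-\theta_1)$, so the sign of $a_1$ disconnects it. ∎

### 4.2. The sine and tanh activations

In the rest of Section 4, constants may depend on $d$, $\sigma$, $\varphi$ and the fixed exponents. *The grid* means the set $\{1/Q,2/Q,\dots,1\}^d$, with $D=Q^d$. If $2L<Q$, the functions $\sin(2\pi v\cdot x)$, $v\in\{1,\dots,L\}^d$, are orthogonal on the grid and have $\|\cdot\|_D^2=1/2$.

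**Lemma 4.2.** *Let $\varphi$ be a positive multiple of $\exp((1+t)^\kappa)$, where $0<\kappa\le1$. Put $\gamma=d/\kappa$ for $\sigma=\sin$ and $\gamma=d(1+\kappa)/\kappa$ for $\sigma=\tanh$. For arbitrary sampling points and $\varepsilon\le1/2$,*
$$
H(\varepsilon)\le C\big(\log(1/\varepsilon)\big)^{\gamma+1}.
$$
*On the grid, if $\varepsilon$ is a fixed multiple of a fixed negative power of $D$ and $D$ is large, the reverse inequality holds with another positive constant.*

*Proof.* Atoms with $\|\theta\|_1>R=C(\log(1/\varepsilon))^{1/\kappa}$ are uniformly smaller than $\varepsilon/2$. The other atoms are within $\varepsilon/2$ of polynomials of a degree $L$. For the sine, Taylor's formula allows $L\le CR$. For tanh, Bernstein's estimate for functions analytic in a strip allows $L\le CR\log(1/\varepsilon)$. Thus the bounded set $\mathbb B$ is within $\varepsilon/2$ of a space of dimension $(L+1)^d$, which gives the upper bound.

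For the lower bound, put $\ell=\frac19\log(1/\varepsilon)$ and $R=\ell^{1/\kappa}\ge\ell$. For the sine, take $L=\lfloor R/(2\pi d)\rfloor$ and $f_v=\sin(2\pi v\cdot x)$, $v\in\{1,\dots,L\}^d$.

For tanh, take $L=\lfloor R\ell/(2\pi d)\rfloor$ and
$$
\psi(z)=\tanh\Big(z+\frac\pi{2\ell}\Big)-\tanh\Big(z-\frac\pi{2\ell}\Big).
$$
The Fourier transform of $\operatorname{sech}^2$ at frequency $\ell$ is $\pi\ell/\sinh(\pi\ell/2)$. Hence
$$
\sin(\ell z)=\frac{\sinh(\pi\ell/2)}{2\pi}\int_{\mathbb R}\psi(z-b)\sin(\ell b)\,db .
$$
Substitute $z=2\pi v\cdot x/\ell$, so that $|z|\le R$, and let $f_v$ be the part of this expression with $|b|\le2R$.

Since $0\le\psi(z)\le Ce^{-2|z|}$, for both activations and large $\ell$ we have
$$
\|f_v-\sin(2\pi v\cdot x)\|_\infty\le Ce^{-0.4\ell},\qquad \|f_v\|_{B_\sigma^\varphi}\le e^{7\ell}.
$$
As $L$ grows only polynomially in $\ell$, it follows that $\|\sum\mu_vf_v\|_D\ge|\mu|/2$. Thus $\mathbb B$ contains an $L^d$-dimensional $\|\cdot\|_D$-ball of radius $e^{-8\ell}$. Comparing volumes gives $H(\varepsilon)\ge L^d\ell$. ∎

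**Theorem 4.3 (Critical widths).** *Fix $d$ and $\alpha_1,\alpha_2>0$. On the grid, let*
$$
y_j=f(x_j)+\delta\xi_j,\qquad \delta=D^{-\alpha_1},\qquad \lambda=D^{-\alpha_2},
$$
*where the $\xi_j$ are independent and uniform on $[-1,1]$. Consider either of the following cases, with suitable constants $c_0,C>0$.*

*(a) $\sigma,\varphi,\gamma$ are as in Lemma 4.2, $q\in\{1,2\}$, and*
$$
n_-=c_0(\log D)^\gamma,\qquad n_+=C(\log D)^\gamma .
$$

*(b) $\sigma=\sin$, $q=1$, and $\varphi$ is a polynomial of degree $s\ge1$ with nonnegative coefficients and $\varphi(0)>0$. The number $W=\lambda^{-2d/(d+2s)}$ is at most $D$, and*
$$
n_-=c_0W/\log D,\qquad n_+=CW(\log D)^d .
$$

*Then the following hold for all large $D$.*

1. *For every $f$ with $\|f\|_D\le1$, with probability at least $1-1/D$, all widths $n\ge n_+$ are benign.*
2. *There is $f$ with $\|f\|_D\le1$ such that, for every realization of the noise and every $1\le n\le n_-$, the minimizers of $J_n$ are not optimal and form a disconnected admissible sublevel set.*

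*Proof.* Take $M$ to be a sufficiently large fixed power of $D$. Note that $\|y\|_D\le2$.

(a) Statement 1 follows from Theorem 2.3 and Lemma 4.2. For statement 2, apply Theorem 4.1 with
$$
F=\tfrac12+\tfrac1{8K}\mathbb B,\qquad \eta=D^{-\min(\alpha_1,\alpha_2)/3}.
$$
Constant functions belong to $B_\sigma^\varphi$, so $B_0$ is bounded. By Lemma 4.2, $\log\mathcal N(F,2\eta)=H(16K\eta)$ has order $(\log D)^{\gamma+1}$. Functions in $F$ take values in $[3/8,5/8]$, so comparison with the constant network $1/2$ shows that $\min J_n$ is admissible.

(b) Put $R=W^{1/d}$, so that $\lambda R^{s+d/2}=1$ and $R\le Q$. Let $G$ be the set of outputs $g$ of stationary networks, over all data with $\|y\|_D\le2$. For such a network set $\hat r(w)=D^{-1}\sum_jr_je^{iw\cdot x_j}$. This function is $2\pi Q$-periodic in each coordinate. Expanding $e^{ih\cdot x}$ in its Taylor series and applying Parseval's identity to each term gives
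$$
\sum_{v\in(\mathbb Z/Q\mathbb Z)^d}\ \sup_{h\in[0,2\pi]^d}|\hat r(2\pi v+h)|^2\le e^{4\pi d}\|r\|_D^2\le C .
$$
By (2.2), an active neuron with $\|w\|_1\ge R$ has
$$
|\hat r(w)|\ge\lambda\varphi(R)/2\ge R^{-d/2}/C .
$$
Therefore all active frequencies, including those with $\|w\|_1<R$, lie modulo $2\pi Q$ in at most $CR^d$ of the $D$ cells $2\pi v+[0,2\pi]^d$.

On the grid, a neuron from one cell is within $\varepsilon^2$ of a function $\operatorname{Im}(e^{2\pi iv\cdot x}P(x))$, where $P$ is a polynomial of degree at most $C\log D$. Since $\sum|a_i|\le CM^3$, the bounded set $G$ is within $M^3\varepsilon/2$ of a union of $D^{CW}$ subspaces of dimension at most $CW(\log D)^d$. Thus
$$
\log\mathcal N(G,M^3\varepsilon)\le CW(\log D)^{d+1},
$$
and statement 1 follows from (3.6) and Proposition 2.5.

For statement 2, let $L=\lfloor c_1R\rfloor$ with $c_1$ small. Let $F$ be the $\|\cdot\|_D$-unit ball in the span of $\sin(2\pi v\cdot x)$, $v\in\{1,\dots,L\}^d$. We may take $B_0\le CL^{s+d/2}\le1/(100\lambda)$, and $\mathcal N(F,1/2)\ge2^{L^d}$. Apply Theorem 4.1 with $\eta=1/4$. ∎

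*Remark.* The upper bound in (a) does not use the grid. The argument for tanh also covers every activation that is holomorphic with polynomial growth in a strip, including the sigmoid, softplus and GELU. The exponent $(1+\kappa)/\kappa$ is the Gevrey order in the sigmoid embedding of [10].

For $\mathrm{ReLU}^k$ with $k\ge2$ and $\varphi=1+t^{k+1}$, the embedding into $W^{k,\infty}$ from [10] gives $H(\varepsilon)\le C\varepsilon^{-d/k}$. Theorem 2.3 then gives $m\le CM^{Ad(d+1)/k}$. If $M$ is a fixed power of $D$, this is sublinear in $D$ for large $k$.

### 4.3. Exact data

**Proposition 4.4.** *Let $\sigma=\sin$, let $\varphi$ satisfy Assumption 2.1, and take $q=1$ and $\lambda=1/D$. On the grid, for large $D$, there are data with $\|y\|_D\le1$ for which no width $n<D/(d+2)$ is benign.*

*Proof.* Let $t_*\in(0,\pi/2]$ maximize $|\sin t|/\varphi(t)$ over $t\ge0$, and call the maximum $\mu$. Let $r\in\mathbb R^D$ equal $\tau/\mu$ at the corner $\mathbf 1=(1,\dots,1)$ and vanish elsewhere, where $\tau=\lambda D/2$. Then
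$$
|r\cdot\sigma_\theta|=\frac\tau\mu\Big|\sin\sum_k\theta_k\Big|\le\tau\varphi(\|\theta\|_1).
$$
On the simplex $\{\theta\ge0:\|\theta\|_1=t_*\}$ we have
$$
r\cdot\sigma_\theta=\tau\varphi(t_*),\qquad \sigma_\theta(x_j)=\sin\big(t_*-w\cdot(\mathbf 1-x_j)\big).
$$
These $D$ functions of $w$ are nonzero and have distinct pairs of frequencies $\pm(\mathbf 1-x_j)$. They are therefore linearly independent, so the atoms of the simplex span $\mathbb R^D$. Their positive combinations with $c<1/(2K)$ thus contain an open set.

The outputs of networks with $n(d+2)<D$ form a null set. Choose a combination $g$ outside it, and put $y=g+r$. Then $\|y\|_D\le1$ for large $D$, and the combination is optimal by Lemma 2.4(b). All optimal networks have the same output, so none has width less than $D/(d+2)$. ∎

## 5. Conclusion

Under Assumption 2.1, and for independent noisy measurements, the metric entropy of a generalized Barron space bounds the width at which the admissible sublevel sets of its Tikhonov functional become connected and contain the infinite-width solution. The norm function therefore controls the training landscape as well as smoothness. For the sine and tanh activations with exponential-type norm functions, the bound is polylogarithmic in the sample size and has the correct order in the setting of Theorem 4.3.

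Several questions remain. The upper and lower bounds use different scales, and for polynomial norm functions we have matched the exponents only for the sine. The ReLU activation is not covered, and $\lambda$ is fixed before the noise is drawn. It would also be valuable to bound the number of restarts.

## Appendix A. Proof of Lemma 3.1

Substitute $t=P\bar t$. This replaces $\beta$ by $\beta P^{-m}$ and multiplies volumes by $P^{-m}$. After replacing $P$ by $4mP^2$, it suffices to treat $t\in[-1,1]^m$, with the components of $\Phi$ bounded by $P$ on the polydisc of radius $3$ in $\mathbb C^N$. These changes multiply the logarithm in the statement by at most $CN$.

*Step 1: a polynomial system.* Put $\zeta=\frac12\beta\rho(2mP)^{-m}$. By Cauchy's estimates, a Taylor polynomial $\tilde\Phi$ of degree
$$
L\le CN\log\frac{NP}{\beta\rho}
$$
approximates $\Phi$ and its first derivatives within $\zeta$ on the cube. Set
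$$
s=(z,v)\in\mathbb R^N,\qquad \Psi(t,s)=\tilde\Phi(t,z)+\zeta v,\qquad \Delta=\det\Psi_t,\qquad \Gamma=\det(\Psi_s\Psi_s^{\mathsf T}).
$$
On the cube, the Jacobians of $\Psi$ and $\Phi$, viewed as functions of $(t,z,v)$, differ entrywise by at most $\zeta$. Their $m\times m$ minors therefore differ by at most $\beta\rho/2$. By the Cauchy–Binet formula, each $t\in Z$ admits $s\in[-1,1]^N$ with
$$
\Psi=0,\qquad |\Delta|\ge\rho/2,\qquad \Gamma\le9\cdot2^N\beta^2\Delta^2 .
$$
On the $N$-dimensional manifold $X=\{\Psi=0,\ \Delta\ne0\}$, consider
$$
F(t,s)=\frac{|t|^2+|s|^2}{2N}+\frac{\rho^2}{4\Delta^2}+\frac{\Gamma}{9\cdot2^N\beta^2\Delta^2}.
$$
Its sublevel sets are compact, and the fiber of $X$ over each $t\in Z$ contains a point with $F\le3$.

*Step 2: selecting a point in each fiber.* By Sard's theorem, the map
$$
X\times\mathbb R^m\to\mathbb R^N,\qquad (t,s,\mu)\mapsto\nabla_sF+\Psi_s^{\mathsf T}\mu,
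$$
has a regular value $\chi$ with $|\chi|\le1/(5\sqrt{2N})$. The part $\Lambda$ of its preimage where $F<4$ is an $m$-dimensional manifold, possibly empty.

Again by Sard's theorem, almost every $t\in Z$ is a regular value of the projection $X\to\mathbb R^m$. On the fiber over such a $t$, the matrix $\Psi_s$ has rank $m$. Since $|\chi\cdot s|\le\sqrt F/5$, the function $F-\chi\cdot s$ attains its minimum on that fiber, at a point with $F<4$. By the Lagrange multiplier rule, $t$ lies in the projection of $\Lambda$.

*Step 3: the volume of the projection.* On $\Lambda$ we have $dt=-\Psi_t^{-1}\Psi_s\,ds$. As $F<4$, all maximal minors of $\Psi_t^{-1}\Psi_s$ are at most $6\cdot2^{N/2}\beta$ in modulus. The area formula gives
$$
\operatorname{vol}(Z)\le\int_\Lambda|dt_1\wedge\dots\wedge dt_m|\le6\cdot2^{N/2}\beta\sum_{|S|=m}\int_\Lambda|ds_S|,
$$
where $S$ runs over the $m$-element sets of coordinates of $s$.

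Each integral on the right is the integral of the number of preimages under $s_S:\Lambda\to[-\sqrt{8N},\sqrt{8N}]^m$. Over a regular value $s^0$, these preimages are nonsingular solutions of
$$
\Psi=0,\qquad \Delta^3\big(\nabla_sF+\Psi_s^{\mathsf T}\mu-\chi\big)=0,\qquad s_S=s^0 .
$$
This is a square polynomial system in $N+2m\le3N$ unknowns, with degrees at most $5mL$. By Bézout's theorem, it has at most $(5mL)^{3N}$ nonsingular solutions. Hence $\operatorname{vol}(Z)\le\beta(CNL)^{CN}$, and the bound on $L$ completes the proof. ∎
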